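\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\ha}{^{(1)}}
\newcommand{\hb}{^{(2)}}
\newcommand{\hia}{^{(\iota)}}
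\newcommand{\opspan}{\operatorname{span}}
\newcommand{\Mstab}{\textsf{$\mathcal{M}$($s$)stab($\ell$)}}
\newcommand{\IDR}{\textsf{IDR}}

\title{Nestedness of $\cM$-Spaces: A Proof by a Single Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recycling method \Mstab{} rests on a theorem of Neuenhofen about
$\cM$-spaces. For nonzero relaxations, increasing cut-spaces and decreasing
add-spaces it asserts that the $\cM$-spaces are nested, and that for fixed
matrix and relaxations they grow when less is cut and more is added.

We obtain both assertions from one inclusion for the sum of two consecutive
$\cM$-spaces. Its proof is one induction, whose step is a three-line
computation with subspaces. The original proof requires two inductions.
\end{abstract}

\noindent\textbf{AMS subject classifications.} Primary, 65F10; Secondary, 15A03.

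\smallskip
\noindent\textbf{Key words.} Induced dimension reduction, Sonneveld spaces,
$\cM$-spaces, Krylov subspace recycling.

\section{Introduction}
Let a sequence of linear systems
\begin{align*}
  \bA\cdot\bx\hia=\bb\hia,\quad \iota=1,2,\dots\,,
\end{align*}
with a common matrix $\bA\in\C^{N\times N}$ be given. The method \Mstab{}
\cite{N16} passes vectors from one solution process on to the next. This note
concerns the theorem that justifies doing so.

\subsection{Nested Subspaces in Recycling}
An induced dimension reduction (\IDR) method drives the residual through a
decreasing chain of subspaces, the Sonneveld spaces. The residual of a new
system will in general not lie in the space that was reached for the old one.
Neuenhofen therefore enlarges the chain to a chain of \emph{$\cM$-spaces}. Two
facts are then needed: the new chain still decreases, and it contains the old
chain level by level. Both are supplied by \cite[Theorem~1]{N16}.

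\subsubsection{Literature Review}
Nestedness of the Sonneveld spaces is part of the \IDR{} theorem of Wesseling
and Sonneveld \cite{WS}, generalized by Sonneveld and van Gijzen
\cite[Theorem~2.1]{SvG}. The usual proof follows a vector from one level to
the preceding one. These spaces can also be described through block Krylov
subspaces \cite{Gut,SSvG}; that description concerns a fixed cut-space and no
add-spaces.

The proof in \cite{N16} extends the usual argument to $\cM$-spaces. It is the
closest earlier work and the simplest proof known to us in this generality, so
we measure our proof against it. The $\cM$-spaces and their method are treated
again in \cite[sec.~7.4]{N17} and by Neuenhofen and Greif \cite{NG}; we have
not made a line-by-line comparison with these two texts.

\subsubsection{Outline}
Of the two facts above, the comparison of two chains is the easy one: every
operation in the recursion preserves inclusions. Nestedness looks different,
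because consecutive levels are formed with different relaxations. However, the
\emph{sum} of two consecutive levels does not depend on the later relaxation.
So the easy comparison argument can be run on this sum, and then it yields
nestedness as well.

\subsection{New Contributions}
We prove the whole of \cite[Theorem~1]{N16} from the single inclusion
$\cM_j+\cM_{j+1}\subseteq\cM'_j$ between two chains with the same matrix and
the same nonzero relaxations. The cut- and add-spaces need only satisfy
condition \eqref{eqn:cond} below, under which neither chain has to be nested.

The algebraic fact behind the proof is not new. It is the shift invariance
familiar from Krylov subspaces, it underlies the argument in \cite{SvG}, and
Neuenhofen points out in \cite[Remark~2, item~4]{N16} that it makes the
relaxations drop out. Our contribution is the choice of the statement to be
proved by induction, which makes a separate argument for nestedness
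unnecessary.

\subsection{Structure}
Section~2 states the theorem and recalls how it was proved. Section~3 contains
the new proof, which uses nothing but Definition~\ref{def:M}, and a comparison.
Section~4 examines the assumptions on small examples.

\section{$\cM$-Spaces}
Throughout, $\bA\in\C^{N\times N}$ is an arbitrary matrix, the
\emph{relaxations} $\omega_1,\omega_2,\dots$ are fixed nonzero complex numbers,
and
\begin{align*}
  \bB_j:=\bI-\omega_j\cdot\bA\quad\forall\,j\in\N=\{1,2,\dots\}\,.
\end{align*}

\subsection{The Nestedness Theorem}
\begin{Definition}[$\cM$-Spaces]\label{def:M}
Let $\cP_j$ (\emph{cut-spaces}) and $\cQ_j$ (\emph{add-spaces}), $j\in\N$, be
subspaces of $\C^N$. The \emph{$\cM$-spaces} of these data are $\cM_0:=\C^N$
and
\begin{align}
  \cM_j:=\bB_j\cdot(\cM_{j-1}\cap\cP_j^\perp)+\cQ_j
  \quad\forall\,j\in\N\,.\label{eqn:rec}
\end{align}
We call the data \emph{monotone} if $\cP_j\subseteq\cP_{j+1}$ and
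$\cQ_j\supseteq\cQ_{j+1}$ for all $j\in\N$.
\end{Definition}
This is \cite[Definition~5]{N16}, except that monotonicity is part of the
definition there. A constant cut-space and zero add-spaces give the Sonneveld
spaces $\cG_j$.

\begin{Theorem}[Nestedness of $\cM$-Spaces, Neuenhofen]\label{theo:main}
For $\iota=1,2$ let $\cM\hia_j$ be the $\cM$-spaces of monotone data
$\cP\hia_j,\cQ\hia_j$. Suppose that $\cP\ha_j\supseteq\cP\hb_j$ and
$\cQ\ha_j\subseteq\cQ\hb_j$ for all $j\in\N$. Then for all $j\in\N_0$
\begin{align}
  \cM\hia_{j+1}&\subseteq\cM\hia_j\,,\quad\iota=1,2\,,\label{eqn:nest}\\
  \cM\ha_j&\subseteq\cM\hb_j\,.\label{eqn:comp}
\end{align}
\end{Theorem}

\subsection{Neuenhofen's Approach}
In \cite{N16} a first induction gives \eqref{eqn:nest}. A vector
$\bx\in\cM_{j+1}$ is split as $\bx=\bB_{j+1}\cdot\by+\bq$ according to
\eqref{eqn:rec}, and a further vector $\tilde\bx=\bB_j\cdot\by$ is introduced.
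One checks that each of $\by,\bq,\tilde\bx$ belongs to $\cM_j$ and that $\bx$
lies in their span. For \eqref{eqn:comp} a second induction is required, which
is routine and is not written out there.

\section{One Inclusion for Both Assertions}
We first prove the inclusion and then read off Theorem~\ref{theo:main}.

\subsection{The Sum of Two Consecutive Levels}
\begin{Theorem}[Two-Level Inclusion]\label{theo:two}
Let $\cM_j$ and $\cM'_j$ be the $\cM$-spaces of data $\cP_j,\cQ_j$ and
$\cP'_j,\cQ'_j$, not necessarily monotone, with the same matrix and the same
nonzero relaxations. If
\begin{align}
  \cP_j\cap\cP_{j+1}\supseteq\cP'_j\quad\text{and}\quad
  \cQ_j+\cQ_{j+1}\subseteq\cQ'_j\quad\forall\,j\in\N\,,\label{eqn:cond}
\end{align}
then $\cM_j+\cM_{j+1}\subseteq\cM'_j$ for all $j\in\N_0$.
\end{Theorem}
\noindent\underline{Proof:}\\
We use induction on $j$, starting from $\cM'_0=\C^N$. Let $j\geq1$. For
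subspaces $\cS\subseteq\cX$, the space
$\cX+(\bI-\omega\cdot\bA)\cdot\cS=\cX+\bA\cdot\cS$ is the same for all
$\omega\neq0$. With $\cX=\cM_j$ and $\cS=\cM_j\cap\cP_{j+1}^\perp$ this lets us
write $\bB_j$ in place of $\bB_{j+1}$ in the first line of
\begin{align*}
  \cM_j+\cM_{j+1}
  &=\cM_j+\bB_j\cdot(\cM_j\cap\cP_{j+1}^\perp)+\cQ_{j+1}\\
  &=\bB_j\cdot\big((\cM_{j-1}\cap\cP_j^\perp)+(\cM_j\cap\cP_{j+1}^\perp)\big)
    +\cQ_j+\cQ_{j+1}\\
  &\subseteq\bB_j\cdot\big(\cM'_{j-1}\cap(\cP'_j)^\perp\big)+\cQ'_j
  \;=\;\cM'_j\,.
\end{align*}
The second line is \eqref{eqn:rec}. The third uses \eqref{eqn:cond} and the
induction hypothesis $\cM_{j-1}+\cM_j\subseteq\cM'_{j-1}$. \hfill q.e.d.

\medskip
\noindent\underline{Proof of Theorem~\ref{theo:main}:}\\
For monotone unprimed data, \eqref{eqn:cond} just says $\cP_j\supseteq\cP'_j$
and $\cQ_j\subseteq\cQ'_j$. So Theorem~\ref{theo:two} applies to the pair of
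data $(\iota,\iota)$, which gives \eqref{eqn:nest}, and to the pair $(1,2)$,
which gives \eqref{eqn:comp}. \hfill q.e.d.

\begin{Remark}[Scope of the Proof]\normalfont
\mbox{}
\begin{enumerate}
  \item Neither $\bA$ nor any $\bB_j$ has to be regular, relaxations may
  repeat, and no genericity is assumed.
  \item For \Mstab{} take a constant cut-space, and the add-spaces
  $\opspan\{\br_0\}$ for $j\leq J$ and $\{\bO\}$ for $j>J$, where $\br_0$ is the
  new residual and $J\geq1$ the recycled level. These data are monotone. Hence
  the $\cM_j$ are nested, and $\cM_J$ contains $\cG_J$ as well as $\br_0$.
  \item Like \cite[Theorem~1]{N16}, both theorems concern inclusions only. They
  do not assert that the dimensions decrease strictly.
\end{enumerate}
\end{Remark}

\subsection{Comparison with the Earlier Proof}
Tab.~\ref{tab:cmp} lists the differences. The induction that we keep is the
routine one: apart from its first line, the computation above only uses that
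intersections, images and sums preserve inclusions. The induction that
disappears is the one to which the proof in \cite{N16} is devoted. That proof
is already short, so the saving is modest in absolute terms. It is obtained
without any additional tool, and the statement proved is more general.

\begin{table}[ht]
\centering
\begin{tabular}{||l||c|c||}
\hline\hline
 & \textbf{Proof in \cite{N16}} & \textbf{Section 3.1}\\
\hline
Inductions & 2 & 1\\
Separate argument for nestedness & yes & no\\
Vectors tracked & $\bx,\by,\bq,\tilde\bx$ & none\\
Data covered & monotone & any pair with \eqref{eqn:cond}\\
\hline\hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{theo:main}.}
\label{tab:cmp}
\end{table}

\section{Examples}
The first example shows that Theorem~\ref{theo:two} reaches beyond nested
chains. Together, the two examples show that none of the assumptions on
relaxations and monotonicity can simply be dropped from
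Theorem~\ref{theo:main}.

\begin{Example}[Chains that are not Nested]\normalfont
Let $N=1$, $\bA=1$, $\omega_j=1$ and $\cP_j=\cP'_j=\{0\}$ for all $j$. Let
$\cQ_3=\cQ'_2=\cQ'_3=\C$, and let all other add-spaces be $\{0\}$. Then
\eqref{eqn:cond} holds. Since $\bB_j=0$, we have $\cM_j=\cQ_j$ and
$\cM'_j=\cQ'_j$ for $j\geq1$. Thus $\cM_3\not\subseteq\cM_2$ and
$\cM'_2\not\subseteq\cM'_1$, while $\cM_j+\cM_{j+1}=\cM'_j$ for all $j$. In
particular, \eqref{eqn:nest} can fail if the add-spaces do not decrease.
\end{Example}

\begin{Example}[Relaxations and Cut-Spaces]\normalfont
Let $N=2$, let $\bA$ exchange the unit vectors $\be_1$ and $\be_2$, let
$\cP_1=\opspan\{\be_1\}$, and let all add-spaces be $\{\bO\}$. Then
$\cM_1=\opspan\{\be_2-\omega_1\cdot\be_1\}$.
\begin{enumerate}
  \item This line varies with $\omega_1$. So \eqref{eqn:comp} can fail for two
  chains with different relaxations.
  \item If $\omega_1=0$ were allowed, then $\omega_2=1$ and a constant cut-space
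  would give $\cM_2=\opspan\{\be_2-\be_1\}\not\subseteq\cM_1$.
  \item For $\omega_1=\omega_2=2$ and $\cP_2=\{\bO\}$ we get
  $\cM_2=\opspan\{5\cdot\be_2-4\cdot\be_1\}\not\subseteq\cM_1$. So
  \eqref{eqn:nest} can fail if the cut-spaces do not increase.
\end{enumerate}
\end{Example}

\section{Conclusion}
For nonzero relaxations, the sum $\cM_j+\cM_{j+1}$ is independent of
$\omega_{j+1}$. Applying the comparison argument to this sum proves both parts
of Neuenhofen's theorem in one induction. Nestedness is the special case in
which a chain with monotone data is compared with itself.

\end{document}
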